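# Three test policies can be worse than two: divergence of the loss minimizers in mean-field q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the global minimizers of the averaged weak martingale loss, which Wei and Yu (2025) use to learn continuous time mean-field control problems. We construct a smooth model, with nondegenerate noise and an arbitrarily small interaction, in which these minimizers are inconsistent. The simulator is exact, the parameterization contains the optimal solution, and the training data cover every population mean. Yet, as the time step $\Delta$ vanishes and the horizon then grows, the drift learnt by every approximate minimizer tends to infinity in absolute value, in measure. The optimal drift is bounded by 2. This happens with three equally spaced test policies and with a continuum of them, whereas two suitable test policies give a convergent scheme. We also show that a loss of order $o(\Delta)$ forces convergence to the optimal policy, and that this order is sharp.

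## 1 Introduction

In a mean-field control (MFC) problem, a social planner steers the distribution of a large population. When the model is unknown, the planner has to learn from the observed distributions and aggregated rewards. Wei and Yu (2025) extended the q-learning of Jia and Zhou (2023) to this setting. Their Theorem 4.4 characterizes the optimal value function and the optimal essential q-function by a weak martingale condition under all test policies near the target policy. Their algorithms minimize the squared temporal difference (TD) error of this condition, averaged over test policies on a time grid. For a single diffusion such a loss is biased by the quadratic variation, see Jia and Zhou (2022). That objection does not apply to the planner, whose dynamics are deterministic.

Wei, Yu and Yuan (2024) and Ren et al. (2026, Proposition 4.1) relate discretized learning criteria to their continuous time versions within a fixed parametric family. Least squares methods for first order Hamilton–Jacobi equations have also been studied. The undiscretized residual vanishes at every almost everywhere solution, so the value function ties with many wrong candidates, see Munos, Baird and Moore (1999) and Esteve-Yagüe, Tsai and Osher (2026). A monotone discretization breaks the tie in favour of the value function, see Esteve-Yagüe, Tsai and Massucco (2024) and Bokanowski, Esteve-Yagüe and Tsai (2026). To our knowledge, it has not been determined what the weak martingale loss selects.

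We show that it can break the tie against the value function, by an unbounded margin. Our main result, Theorem 5.4, gives one model in which **all** approximate global minimizers diverge. It holds uniformly over a large class of sampling rules, and it has a version for test policies centred at the target policy. Corollary 5.5 deduces that the learnt value per unit time, and the control cost incurred by any finite population, both tend to infinity.

The cause is the integral representation of the q-function, which makes it affine in the test policy apart from the entropy. Three test policies therefore penalize every kink of the candidate value function, including the kinks that the true one must have. A policy that drives the population away at high speed has no kinks in the bulk of the training distribution for most of the horizon, and it obtains a smaller loss.

Two further results delimit the phenomenon. A loss of order $o(\Delta)$ does certify the policy (Theorem 3.2), so the method is consistent when the value function is smooth. Moreover, in the model of Theorem 5.4 the test means $\{-5,5\}$ give convergence for every horizon (Theorem 6.1), while $\{-5,0,5\}$ give divergence.

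Several ideas are borrowed. The loss resembles the energy of Aviles and Giga (1987), and we adapt the entropy method of Jin and Kohn (2000) and DeSimone et al. (2001). We use it in the kinetic form of Lions, Perthame and Tadmor (1994) and Jabin, Otto and Perthame (2002). Related line energies need not be minimized by the viscosity solution, see Ignat and Merlet (2012). Our rigidity argument follows Birkhoff's theory of invariant graphs, as used by Mather (1984). Bialy (1999) shows that forcing creates shocks in some solutions of Burgers' equation, whereas we must exclude shock-free solutions at every speed.

Section 2 formulates the model and the loss. Section 3 describes the candidates with small loss, and Section 4 constructs the competitors. Section 5 proves divergence. Section 6 treats other test policies and a time-homogeneous model, and Section 7 concludes.

## 2 Problem Formulation

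### 2.1 Exploratory Formulation

States and actions are real, there is no discounting, and the volatility $\sigma$ and the temperature $\gamma$ are positive. Writing $\bar\mu$ for the mean of $\mu$, we consider
$$
dX_s=a_s\,ds+\sigma\,dW_s,\qquad r(t,x,\mu,a)=V(t,\bar\mu)-\tfrac12a^2,\qquad g(x,\mu)=G(\bar\mu).
$$
The planner maximizes the expected total reward on $[t,T]$ plus $\gamma$ times the accumulated entropy of the policy.

**Assumption 2.1.** The function $V\in C^\infty(\mathbb R^2)$ vanishes for $|m|\ge1$. It is bounded by 1, as are its partial derivatives of orders one and two. The function $G$ is smooth, with $G'$ and $G''$ bounded.

Set $c_\gamma=\frac\gamma2\log(2\pi\gamma)$. An action density $h$ with mean $w$ satisfies $\int(-a^2/2-\gamma\log h)h\,da\le-w^2/2+c_\gamma$, with equality for $\mathcal N(w,\gamma)$. Jensen's inequality over the population then gives $J^*(t,\mu)=\varphi^*(t,\bar\mu)+c_\gamma(T-t)$, where
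$$
\varphi^*(t,m)=\sup_{x(t)=m}\Big\{\int_t^T\big(V(s,x)-\tfrac12\dot x^2\big)ds+G(x(T))\Big\}.\tag{2.1}
$$
Optimal paths in (2.1) exist. They satisfy $\dot x(T)=G'(x(T))$ and
$$
\ddot x=-V_m(s,x).\tag{2.2}
$$
The function $\varphi^*(t,\cdot)$ is Lipschitz. Wherever it exists, $p^*:=\partial_m\varphi^*$ is the initial velocity of the optimal path. At such points the optimal policy is $\mathcal N(p^*,\gamma)$, and an optimal essential q-function is $-\frac12(a-p^*)^2-c_\gamma$.

### 2.2 Averaged Weak Martingale Loss

Let $\Delta=T/K$ and $t_k=k\Delta$. A *candidate* $(\varphi,\psi)$ consists of arbitrary Borel functions $\varphi_k,\psi_k:\mathbb R\to\mathbb R$ for $k<K$, together with $\varphi_K=G$. It represents
$$
J(t_k,\mu)=\varphi_k(\bar\mu)+c_\gamma(T-t_k),\qquad q_e(t_k,x,\mu,a)=-\tfrac12\big(a-\psi_k(\bar\mu)\big)^2-c_\gamma .
$$
This parameterization is exact, and it satisfies the consistency condition (5.1) of Wei and Yu (2025). The target policy is $\mathcal N(\psi_k(\bar\mu),\gamma)$. We put $\psi(t,m)=\psi_k(m)$ on $[t_k,t_{k+1})$, and $\psi=0$ for $t\notin[0,T)$.

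As in that paper, test policies have the same form as the target. In one step, the test policy $\mathcal N(u,\gamma)$ moves the mean from $m$ to exactly $m+u\Delta$. Its TD error is
$$
R_k(m,u)=\frac{\varphi_{k+1}(m+u\Delta)-\varphi_k(m)}{\Delta}+V(t_k,m)-u\psi_k(m)+\tfrac12\psi_k(m)^2.\tag{2.3}
$$
Let $\lambda_k$ be the law of the training pair $(m,u)$ at step $k$. Up to a factor $1/2$, the expectation of their loss (5.4) is
$$
L(\varphi,\psi;\lambda)=\sum_{k<K}\Delta\int R_k^2\,d\lambda_k .
$$

Fix $\eta>0$ and a compactly supported law $\nu_0$. Let $\nu$ be the law of $u_0+i\eta$, where $u_0\sim\nu_0$ and $i$ is independent and uniform on $\{-1,0,1\}$. Examples are the uniform laws on three equally spaced points and on an interval.

**Definition 2.2.** For $U,\Lambda\ge1$, the class $\mathcal D(U,\Lambda)$ consists of the *designs* $\lambda=(\lambda_k)$ such that each $\lambda_k$ is a probability measure on $\mathbb R\times[-U,U]$ with
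$$
\lambda_k(dm\times\mathbb R)\le\Lambda e^{-|m|}dm,\qquad \lambda_k(dm,du)\ge\Lambda^{-1}e^{-m^2}dm\,\nu(du).
$$

For these designs,
$$
L_0(\varphi,\psi):=\sum_{k<K}\Delta\iint R_k^2\,e^{-m^2}dm\,\nu(du)\le\Lambda L(\varphi,\psi;\lambda).\tag{2.4}
$$

**Example 2.3.** (a) *Training along trajectories.* Let $\nu$ be centred and supported in $[-U,U]$. Draw $m_0\sim\mathcal N(0,1)$, draw a fresh $u_k\sim\nu$ at each step, and set $m_{k+1}=m_k+u_k\Delta$. If $U^2T\Delta\le1/2$, then $S=m_k-m_0$ satisfies $\mathbb P(|S|\le1)\ge1/2$ and $\mathbb Ee^{|S|}\le4$, by Chebyshev's inequality and Hoeffding's lemma. Convolving with the normal density shows that the design belongs to $\mathcal D(U,\Lambda)$ for an absolute constant $\Lambda$.

(b) *Tests centred at the target, with restarts.* Suppose $|\psi|\le U$, where $U\ge2$. At each step draw $m\sim\mathcal N(0,1)$, and draw $u$ uniformly from $[\psi_k(m)-2U,\psi_k(m)+2U]$. This design belongs to $\mathcal D(3U,4U)$, with $\nu$ uniform on $[-3/2,3/2]$.

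**Definition 2.4.** Let $L^*=\inf_{\varphi,\psi}\sup_{\lambda\in\mathcal D(U,\Lambda)}L$ and $\kappa\ge1$. A candidate is a *$\kappa$-minimizer* if $L(\varphi,\psi;\lambda)\le\kappa(L^*+\Delta^2)$ for some $\lambda\in\mathcal D(U,\Lambda)$.

This includes every exact or $\Delta^2$-approximate minimizer for a fixed design. It also includes minimizers when the design depends on the candidate within $\mathcal D(U,\Lambda)$, whether or not that dependence is frozen during the minimization.

## 3 Characterization of Candidates with Small Loss

Define
$$
f^\psi(t,m,v)=\mathbf 1_{\{v<\psi(t,m)\}},\qquad \mathcal L=\partial_t+v\,\partial_m-V_m\,\partial_v .
$$
The vector field $\mathcal L$ is smooth, complete and divergence free, and it generates the flow of (2.2). Hence a bounded function solves $\mathcal Lf=0$ weakly if and only if it is invariant under this flow, up to null sets. The next estimate requires no bound or regularity on the candidate.

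**Lemma 3.1 (Kinetic estimate).** *Let $\zeta\in C_c^\infty(\mathbb R)$ and $\chi\in C_c^\infty(I\times\mathbb R)$, where $I\subset(0,\infty)$ is a bounded open interval. Let $L_0^I$ be the part of the sum (2.4) with $\operatorname{dist}(t_k,I)\le1$. For small $\Delta$,*
$$
\Big|\int_0^T\!\!\iint f^\psi\,\mathcal L(\chi\zeta)\,dv\,dm\,dt-\iint\mathbf 1_{\{v<G'(m)\}}\chi(T,m)\zeta(v)\,dv\,dm\Big|\le C\Big(\frac{L_0^I}\Delta+\Delta\Big).
$$
*The constant and the threshold for $\Delta$ are independent of the candidate, of $T$, and of time translations of $(\chi,I)$.*

**Proof.** We may assume $L_0^I<\infty$. The functions $S(p)=\int_{-\infty}^p\zeta(v)\,dv$ and $Q(p)=\int_{-\infty}^pv\zeta(v)\,dv$ are bounded. The expression to be estimated equals
$$
\int_0^T\!\!\int\big[S(\psi)\chi_t+Q(\psi)\chi_m-\zeta(\psi)V_m\chi\big]dm\,dt-\int S(G')\chi(T,\cdot)\,dm.\tag{3.1}
$$
Fix $u_0\in\operatorname{supp}\nu_0$. Put $d=\eta\Delta$, $H(v)=v^2/2-u_0v$ and $p_k(m)=(\varphi_k(m+d)-\varphi_k(m))/d$. For given $(k,m)$, abbreviate
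$$
p=p_k(m),\qquad p'=p_{k+1}(m+u_0\Delta),\qquad \psi=\psi_k(m),\qquad \psi_+=\psi_k(m+d),
$$
and write $R^i=R_k(m,u_0+i\eta)$ and $R^i_+=R_k(m+d,u_0+i\eta)$. Subtracting instances of (2.3) gives
$$
R^1-R^0=\eta(p'-\psi),\qquad R^0_+-R^{-1}_+=\eta(p'-\psi_+),\tag{3.2}
$$
$$
R^0_+-R^0=\eta(p'-p)+V(t_k,m+d)-V(t_k,m)+H(\psi_+)-H(\psi).\tag{3.3}
$$
All three test policies are used in (3.2). With $e=\Delta+|R^0|+|R^1|+|R^0_+|+|R^{-1}_+|$, we obtain
$$
|\psi-p'|+|\psi_+-p'|\le Ce,\qquad |p-p'|\le C(1+|p'|+e)e.\tag{3.4}
$$
Define the flux $F_k(m)=(Q-u_0S)(\psi_k(m))-\zeta(\psi_k(m))R_k(m,u_0)$. We claim that
$$
\big|\eta\big(S(p')-S(p)\big)+F_k(m+d)-F_k(m)+d\,\zeta(\psi)V_m(t_k,m)\big|\le Ce^2.\tag{3.5}
$$
Let $\operatorname{supp}\zeta\subset[-b,b]$, and let $e_0$ be a small constant.

If $e\ge e_0$, the left side is at most $C(1+e)$, and (3.5) follows.

If $e<e_0$ and $|p'|\ge2b+2$, then (3.4) places $p,p',\psi,\psi_+$ in the same component of $\mathbb R\setminus[-b,b]$. The left side is then zero.

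In the remaining case these four numbers are bounded and within $Ce$ of each other. Taylor's formula and (3.3) yield
$$
\begin{aligned}
\eta\big(S(p')-S(p)\big)&=\zeta(p')\big[R^0_+-R^0-dV_m-H'(p')(\psi_+-\psi)\big]+O(e^2),\\
F_k(m+d)-F_k(m)&=\zeta(p')\big[H'(p')(\psi_+-\psi)-R^0_++R^0\big]+O(e^2).
\end{aligned}
$$
Since $d\,\zeta(\psi)=d\,\zeta(p')+O(e^2)$, the claim is proved.

Multiply the expression in (3.5) by $\chi(t_k,m)/\eta$, integrate in $m$, and sum over $k$. After summation by parts, the $S$ terms become
$$
\int\chi(T,\cdot)S(p_K)\,dm-\sum_k\int\big[\chi(t_{k+1},m+u_0\Delta)-\chi(t_k,m)\big]S(p')\,dm,
$$
and the flux terms become $\eta^{-1}\sum_k\int[\chi(t_k,m-d)-\chi(t_k,m)]F_k\,dm$.

Now expand $\chi$ to first order, and use $S(p')=S(\psi)+O(e)$, $F_k=(Q-u_0S)(\psi)+O(e)$ and $p_K=G'+O(\Delta)$. The two terms containing $u_0S(\psi)\chi_m$ cancel. As $\Delta\le e$, the absolute value of (3.1) is at most $C\Delta+C\sum_k\int e^2\,dm$. Here $\operatorname{dist}(t_k,I)\le1$ and $m$ ranges over a bounded interval. Integrating against $\nu_0(du_0)$ completes the proof. ∎

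**Theorem 3.2 (A loss of order $o(\Delta)$ certifies the policy).** *Fix $T,U,\Lambda$. If $\Delta\to0$ and $L/\Delta\to0$ along a sequence of candidates and designs in $\mathcal D(U,\Lambda)$, then $\psi\to p^*$ locally in measure. In particular, $\kappa$-minimizers are consistent in this sense whenever $\varphi^*$ is $C^2$ with bounded first and second derivatives.*

**Proof.** Let $f$ be a weak-$*$ limit point of $f^\psi$. It is nonincreasing in $v$. By Lemma 3.1, it solves $\mathcal Lf=0$ with terminal value $\mathbf 1_{\{v<G'\}}$. Thus $f(t,\cdot)=\mathbf 1_{\Omega_t}$, where $\Omega_t$ is the image of $\{v<G'(m)\}$ under the backward flow.

By Sard's theorem, almost every vertical line is transversal to the smooth curve $\partial\Omega_t$. The indicator changes value at every intersection, so monotonicity allows at most one. The optimal path shows that $(m,p^*(t,m))\in\partial\Omega_t$. Therefore $f=\mathbf 1_{\{v<p^*\}}$ almost everywhere. Weak-$*$ convergence of indicators to an indicator is strong in $L^1_{\rm loc}$, which gives the first assertion.

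For the second, the Hamilton–Jacobi equation and Taylor's formula give $R_k=O(\Delta)$ for the candidate $(\varphi^*,p^*)$. Hence $L^*=O(\Delta^2)$. ∎

## 4 Runaway Policies with Small Loss

From here until Section 6.3 we take $G=0$. In this section, $C$ and $P_0$ denote large absolute constants.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ with $|\vartheta'|\le1$, equal to 1 for $t\le T$ and to 0 for $t\ge T+2$. Set $\hat V=\vartheta V$. For $|P|\ge P_0$ and $t\le T$, define
$$
\Phi^P(t,m)=\sup_{x(t)=m}\Big\{\int_t^{T+2}\big(\hat V(s,x)-\tfrac12\dot x^2\big)ds+Px(T+2)\Big\}-P^2-1 .
$$

**Lemma 4.1.** *(i) Optimal paths satisfy $|\dot x|\le2$ for $\varphi^*$, and $|\dot x-P|\le1$ for $\Phi^P$. For either function $\Phi$, along an optimal path,*
$$
\Phi(s,x(s)+z)\ge\Phi(s,x(s))+\dot x(s)z-z^2.\tag{4.1}
$$
*In particular, $m\mapsto\Phi(s,m)+m^2$ is convex.*

*(ii) We have $-2\le\Phi^P(t,m)-Pm-\frac12P^2(T-t)\le0$.*

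*(iii) For $P\ge P_0$, the function $\partial_m\Phi^P(t,\cdot)$ is 1-Lipschitz on $[-P,P]$.*

**Proof.** (i) On any time interval where $\dot x\ne0$, the path is monotone. The force is bounded by 1 and supported in $[-1,1]$, so $\dot x^2$ varies by at most 4 on that interval. The terminal velocities are $0$ and $P$ respectively, which gives the bounds. For (4.1), add $z(1-(s'-s))^+$ to the path at times $s'\ge s$. By the Euler–Lagrange equation and the terminal condition, the first variation is $\dot x(s)z$. The remainder is at most $z^2$ in absolute value.

(ii) Completing the square, the middle expression equals $\sup\int(\hat V-\frac12(\dot x-P)^2)\,ds-1$. Both the optimal path and the line of slope $P$ spend at most one unit of time in $[-1,1]$. Hence the supremum lies in $[-1,1]$.

(iii) Continue an optimal path to all times. It crosses $m=1$ at some time $s$, with velocity exactly $P$. Its time and velocity, as functions of position, solve
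$$
t'=1/v,\qquad v'=-\hat V_m(t,m)/v,\qquad (t,v)|_{m=1}=(s,P).
$$
Consider this system for every $s\in\mathbb R$. The derivatives with respect to $s$ start from $(t_s,v_s)=(1,0)$ and solve
$$
t_s'=-v_s/v^2,\qquad v_s'=-\hat V_{tm}t_s/v+\hat V_mv_s/v^2 .
$$
Gronwall's inequality gives $v_s=O(1/P)$ on $[-1,1]$, and $v_s$ is constant on either side. Hence $t_s=1+O((1+|m|)/P^3)\in[1/2,2]$ for $|m|\le P$. So exactly one member of the family passes through each $(t,m)$ with $|m|\le P$, and its velocity is $\partial_m\Phi^P$. Differentiating at fixed $t$ gives $\partial_m^2\Phi^P=-\hat V_m/v-v_s/(vt_s)=O(1/P)$. ∎

**Proposition 4.2 (Runaway candidates).** *Let $P\ge P_0$, $M=P+U$ and $M\Delta\le1/6$. Define*
$$
\tilde\varphi=\max\big\{\varphi^*,\ \min\{\Phi^P,\Phi^{-2P}\}\big\},
$$
*and let $\tilde\psi$ be its right derivative in $m$. Restricted to the grid, this is a candidate with $|\tilde\psi|\le2P+1$, and*
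$$
\sup_{\lambda\in\mathcal D(U,\Lambda)}L(\tilde\varphi,\tilde\psi;\lambda)\le C\Lambda M^6\Delta\,\big(1+Te^{-P}+T\Delta\big).\tag{4.2}
$$
*Moreover, $\tilde\varphi=\Phi^P$ on $\{t\le T-3,\ |m|\le P\}$.*

**Proof.** Lemma 4.1(ii) gives $\tilde\varphi(T,\cdot)=0$. For $\tau=T-t\ge3$ and $|m|\le P$, it also gives
$$
\Phi^P\ge\tfrac16P^2\tau-2>\tau\ge\varphi^*,\qquad \Phi^{-2P}-\Phi^P\ge\tfrac32P^2-2>0 .
$$
This proves the last assertion.

Next, let $\Phi$ be one of the three functions. We estimate the TD error of $(\Phi,\partial_m\Phi)$. Let $\omega_k(m)$ be the total variation of $\partial_m\Phi(t_{k+1},\cdot)$ on $[m-3M\Delta,m+3M\Delta]$. By Lemma 4.1(i), $\partial_m\Phi+2m$ is nondecreasing and $\partial_m\Phi$ has oscillation at most 4. Its variation on a unit interval is therefore at most $C$. Thus $\omega_k\le C$, and Fubini's theorem gives $\int_{I}\omega_k^2\,dm\le CM\Delta$ for every unit interval $I$.

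Take an optimal path from $(t_k,m)$, with position $y$ and velocity $w$ at time $t_{k+1}$. Then $|y-m-w\Delta|\le\Delta^2$, and $|w-\partial_m\Phi(t_k,m)|\le\Delta$ for almost every $m$. By (4.1), $w$ lies between the one-sided derivatives of $\Phi(t_{k+1},\cdot)$ at $y$. For $|u|\le U$ it follows that
$$
\begin{aligned}
\Phi(t_k,m)&=\Phi(t_{k+1},y)+\Delta\big(V(t_k,m)-\tfrac12w^2\big)+O(M\Delta^2),\\
\Phi(t_{k+1},m+u\Delta)&=\Phi(t_{k+1},y)+\Delta\,w(u-w)+O\big(M\Delta(\omega_k(m)+\Delta)\big).
\end{aligned}
$$
Substituting into (2.3) yields
$$
|R_k(m,u)|\le CM(\omega_k(m)+\Delta).\tag{4.3}
$$
The same two lines show that $|\Phi(t_{k+1},m+u\Delta)-\Phi(t_k,m)|\le C_1M^2\Delta$ for an absolute constant $C_1$.

The difference of any two of the three functions is monotone in $m$, with slope at least 1 in absolute value. So the set of $m$ at which two of them are within $2C_1M^2\Delta$ at time $t_k$ has measure at most $CM^2\Delta$. On this set, the TD error of $(\tilde\varphi,\tilde\psi)$ is at most $CM^2$. Off this set, the same function is active at both ends of the step, and (4.3) applies. Consequently,
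$$
\int_I\sup_{|u|\le U}R_k^2\,dm\le CM^6\Delta\qquad\text{for every unit interval }I .
$$
The steps with $t_{k+1}>T-3$ thus contribute at most $C\Lambda M^6\Delta$ to the loss. The region $|m|>P-1$ contributes at most $C\Lambda M^6\Delta Te^{-P}$. In the remaining region $\Phi^P$ is active, and $\omega_k\le6M\Delta$ by Lemma 4.1(iii). This region contributes at most $CM^4T\Delta^2$. ∎

**Remark 4.3.** For fixed $T>3$, these candidates have loss $O(\Delta)$, and their drift is at least $P-1$ on a fixed open set. So $o(\Delta)$ cannot be replaced by $O(\Delta)$ in Theorem 3.2. For fixed $\Delta$, mollifying in $m$ changes the left side of (4.2) by an arbitrarily small amount, by dominated convergence. The competitors may therefore be taken smooth.

## 5 Divergence of the Global Minimizers

We now specify the model. Take any $B\in C_c^\infty((0,1)\times(-1,1))$ with $\iint B>0$ that satisfies the bounds of Assumption 2.1. Set
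$$
V(t,m)=\sum_{n\in\mathbb Z}B(t-n\ell,m),\qquad\text{where }(\ell-1)\iint B>48.\tag{5.1}
$$
The bump $B$ may be arbitrarily small in any $C^j$ norm. Note that $\ell>2$.

### 5.1 Long Horizon Limits

**Lemma 5.1.** *Let $V$ be any function as in Assumption 2.1 that is $\ell$-periodic in $t$. Suppose $T_n\to\infty$, $\Delta_n\to0$ and $L_0(\varphi^n,\psi^n)/(T_n\Delta_n)\to0$. Put $N_n=\lfloor T_n/\ell\rfloor$. Then every weak-$*$ limit point $f$ of*
$$
f_n(t,m,v)=\frac1{N_n}\sum_{i=0}^{N_n-1}f^{\psi^n}(t+i\ell,m,v)
$$
*is $\ell$-periodic in $t$, is nonincreasing in $v$, and solves $\mathcal Lf=0$ on $\mathbb R^3$.*

**Proof.** Monotonicity passes to the limit, and $|f_n(t+\ell,\cdot)-f_n(t,\cdot)|\le1/N_n$. Given $\chi\in C_c^\infty(\mathbb R^2)$, all but boundedly many of the translates $\chi(\cdot-i\ell,\cdot)$ are supported in $(0,T_n)\times\mathbb R$. Apply Lemma 3.1 to each of these. Their time windows have bounded overlap, so
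$$
\Big|\iiint f_n\,\mathcal L(\chi\zeta)\Big|\le\frac C{N_n}\Big(\frac{L_0(\varphi^n,\psi^n)}{\Delta_n}+N_n\Delta_n+1\Big)\longrightarrow0.\qquad∎
$$

We call a continuous function $p:\mathbb R^2\to\mathbb R$ an *invariant graph* if the set $\{v=p(t,m)\}$ is invariant under the flow of (2.2).

**Lemma 5.2.** *If the function $f$ in Lemma 5.1 is not almost everywhere constant, then there is an invariant graph that is $\ell$-periodic in $t$.*

**Proof.** Choose $c$ such that $\{f>c\}$ and its complement both have positive measure. Let $E_1$ and $E_0$ be their respective sets of density points. These sets are disjoint and periodic, and their union has full measure. They are exactly invariant under the flow, because diffeomorphisms preserve density points. By monotonicity, $E_1$ is stable under decreasing $v$, and $E_0$ is stable under increasing $v$.

The closures inherit the periodicity, invariance and stability, and they cover $\mathbb R^3$. By connectedness, $\Gamma=\bar E_0\cap\bar E_1$ is nonempty.

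We first show that each vertical line meets $\Gamma$ at most once. Suppose two solutions $x_0,x_1$ of (2.2) in $\Gamma$ meet at time $t$, with velocities $v_0<v_1$. Put $s=(v_1-v_0)/10$. Choose solutions $\tilde x_i$ in $E_i$ that are close to $x_i$ in $C^1[t-s,t+s]$. The force is bounded, so shooting gives a solution $y$ with
$$
y(t-s)=\tilde x_1(t-s),\qquad y(t+s)=\tilde x_0(t+s).
$$
Since $|V_m|\le1$, its velocity stays within $3s$ of $(v_0+v_1)/2$ on this interval. Thus $y$ is slower than $\tilde x_1$ at time $t-s$, and so it lies in $E_1$. It is faster than $\tilde x_0$ at time $t+s$, and so it lies in $E_0$. This is impossible.

Now fix one solution $x$ in $\Gamma$, and let $(t,m)$ range over a compact set. For $v$ large, the solution through $(t,m,v)$ meets $x$ during $[t-1,t+1]$, with a larger velocity. Hence $(t,m,v)\in\bar E_0$. Similarly, $(t,m,-v)\in\bar E_1$. The segment between these two points must meet $\Gamma$. Therefore $\Gamma$ is the closed graph of a locally bounded function, and that function is continuous. ∎

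**Lemma 5.3.** *The model (5.1) has no $\ell$-periodic invariant graph.*

**Proof.** Suppose $p$ is one. The solutions of (2.2) in its graph cover the $(t,m)$-plane, and distinct ones never meet.

In $\{m>1\}$ these solutions are straight lines. If two of them had different slopes, translating one by a suitable multiple of $\ell$ in time would make them meet in $\{m>1\}$. So $p$ equals a constant $P$ on $\{m\ge1\}$. Likewise it equals a constant $P_-$ on $\{m\le-1\}$.

Put $\varepsilon=1/(\ell-1)$. During $[1,\ell]$ all solutions are straight. As they do not meet, for $m<m'$ we have
$$
p(1,m')-p(1,m)\ge-\varepsilon(m'-m),\qquad p(\ell,m')-p(\ell,m)\le\varepsilon(m'-m).
$$
Taking $(m,m')=(-1,1)$ gives $|P-P_-|\le2\varepsilon$. The first inequality then gives $|p(1,\cdot)-P|\le4\varepsilon$. Velocities are conserved during $[1,\ell]$, so
$$
|p-P|\le4\varepsilon\quad\text{on }[1,\ell]\times\mathbb R.\tag{5.2}
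$$

The set $\{v<p\}$ is invariant, so its indicator solves $\mathcal Lf=0$. Test this equation with $\chi\zeta$, where $\zeta=1$ on an interval containing $p(\operatorname{supp}\chi)$. This shows that $p_t+(p^2/2+V)_m=0$ weakly. Hence there is a $C^1$ function $w$ with
$$
w_m=p-P,\qquad w_t+Pw_m+\tfrac12w_m^2+V=0,\qquad w(t,1)=0 .
$$
It is periodic in $t$, because $w_m$ is. The derivative $w_t(t,-1)$ is constant, so periodicity forces $w(t,-1)$ to equal a constant $c$. The function $Z(t)=\int_{-1}^1w\,dm$ satisfies
$$
Z'-Pc+\frac12\int_{-1}^1w_m^2\,dm+\int_{-1}^1V\,dm=0.\tag{5.3}
$$
By (5.2), $|Z|\le8\varepsilon$ on $[1,\ell]$. Integrating (5.3) over $[1,\ell]$ gives $Pc/\varepsilon\le16\varepsilon+16\varepsilon$. Integrating it over $[0,1]$, and using $Z(0)=Z(\ell)$, gives
$$
\iint B\le Pc+Z(0)-Z(1)\le32\varepsilon^2+16\varepsilon\le48\varepsilon .
$$
This contradicts (5.1). ∎

### 5.2 Main Result

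For $A>0$, we measure the region in which the learnt drift is moderate by
$$
\Theta_A(\psi)=\frac1T\,\big|\{(t,m)\in[0,T]\times[-A,A]:\ |\psi(t,m)|\le A\}\big| .
$$
This quantity is nondecreasing in $A$. The optimal drift has $\Theta_A(p^*)=2A$ for all $A\ge2$.

**Theorem 5.4 (Divergence of the minimizers).** *Consider the model (5.1), and fix $\kappa\ge1$.*

*(i) Fix $\nu$, $U$ and $\Lambda$. For any choice of $\kappa$-minimizers and every $A>0$,*
$$
\lim_{T\to\infty}\limsup_{\Delta\to0}\Theta_A(\psi)=0 .
$$

*(ii) Restrict the candidates to $|\psi|\le U$ and use the target-centred tests of Example 2.3(b). Define $\kappa$-minimizers with this restriction and with the class $\mathcal D(3U,4U)$. For every $A>0$ and all sufficiently large $U$, they satisfy*
$$
\limsup_{T\to\infty}\limsup_{\Delta\to0}\Theta_A(\psi)\le1/A .
$$

**Proof.** We first show that for each $A$ there is $\theta=\theta(A,\nu,V)>0$ such that
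$$
T\ge1/\theta,\quad\Delta\le\theta,\quad L_0(\varphi,\psi)\le\theta T\Delta\quad\Longrightarrow\quad\Theta_A(\psi)\le1/A.\tag{5.4}
$$
Otherwise there is a sequence as in Lemma 5.1 with $\Theta_A(\psi^n)>1/A$. By Lemmas 5.2 and 5.3, a subsequence of $f_n$ converges weak-$*$ to a constant. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta\ge\mathbf 1_{[-A,A]}$. Along this subsequence,
$$
\frac1{N_n}\int_0^{N_n\ell}\!\!\int_{-A}^A\zeta(\psi^n)\,dm\,dt=\int_0^\ell\!\!\int_{-A}^A\!\int f_n\,\zeta'(v)\,dv\,dm\,dt\longrightarrow0 .
$$
Hence $\Theta_A(\psi^n)\to0$, a contradiction.

(i) By (2.4) and Proposition 4.2, for every $P\ge P_0$,
$$
\limsup_{T\to\infty}\limsup_{\Delta\to0}\frac{L_0(\varphi,\psi)}{T\Delta}\le C\kappa\Lambda^2(P+U)^6e^{-P}.\tag{5.5}
$$
Letting $P\to\infty$ shows that the left side is zero. Apply (5.4) with an arbitrary $A'\ge A$, and use $\Theta_A\le\Theta_{A'}$.

(ii) Take $P=(U-1)/2$, so that the competitor satisfies $|\tilde\psi|\le U$. The bound corresponding to (5.5) is then $C\kappa U^8e^{-U/2}$. The law $\nu$ does not depend on $U$, so this bound is smaller than $\theta$ for large $U$. ∎

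In particular, for each sufficiently large fixed horizon, no choice of minimizers converges to the optimal policy as $\Delta\to0$.

**Corollary 5.5.** *In the setting of Theorem 5.4(i), each of the following quantities tends to $+\infty$ when we take $\liminf_{\Delta\to0}$ and then let $T\to\infty$.*

*(a) The Kullback–Leibler divergence between the learnt and optimal policies, averaged over uniform $t\in[0,T]$ and $\bar\mu\sim\mathcal N(0,1)$.*

*(b) The learnt value per unit time $\mathbb E[J(0,\mu_0)]/T$, for $\kappa$-minimizers under the design of Example 2.3(a). By contrast, $|J^*(0,\cdot)|/T\le1+|c_\gamma|$.*

*(c) For any fixed $N$, the expected control cost of $N$ agents over $\lfloor1/\Delta\rfloor$ steps, when they use the learnt policy at their empirical mean. Here the starting time is uniform among the grid times in $[0,T-1]$, and the initial empirical mean is standard normal.*

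**Proof.** (a) The divergence equals $(\psi-p^*)^2/(2\gamma)$, and $|p^*|\le2$.

(b) Sum (2.3) along a training trajectory, and use $u\psi\le\psi^2/4+u^2$. This gives
$$
\mathbb E\varphi_0(m_0)\ge\frac14\sum_k\Delta\,\mathbb E\psi_k(m_k)^2-(1+U^2)T-\sqrt{TL}.
$$
By (4.2), $L\to0$ as $\Delta\to0$. The density of $m_k$ is at least $\Lambda^{-1}e^{-m^2}$, so Theorem 5.4 gives the claim.

(c) Suppose the claim fails. A diagonal argument gives a sequence with $T\to\infty$ and $\Delta\to0$, along which the cost is bounded and $\Theta_A\to0$ for every $A$.

Each increment of the empirical mean $\bar X$ is conditionally normal, with mean $\psi\Delta$ and variance $(\sigma^2\Delta+\gamma\Delta^2)/N$. The relative entropy of its law with respect to the driftless walk is at most $\frac N{2\sigma^2}\mathbb E\sum\Delta\psi^2$, which is bounded.

Let $Y=\sum\Delta\mathbf 1_{\{|\psi_k(\bar X_k)|\le A\}}\le1$. Under the driftless walk, $\bar X_k$ is centred normal with variance in $[1,1+\sigma^2+\gamma]$, so $Y\to0$ in probability. The entropy bound transfers this convergence to the true law. Hence $\liminf\mathbb E\sum\Delta\psi^2\ge A^2$ for every $A$, a contradiction. ∎

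**Remark 5.6.** There is no conflict with Theorem 4.4 of Wei and Yu (2025), which concerns an exact identity for regular functions. What fails is the passage from that identity to the discretized loss. By (5.4), the loss of the true pair $(\varphi^*,p^*)$ is at least a constant times $T\Delta$ for large $T$ and small $\Delta$. By (4.2), a runaway pair beats it by an arbitrarily large factor.

## 6 Further Examples

### 6.1 Two Test Policies

With two test policies, the TD equations reduce to the Lax–Friedrichs scheme. Its rate is classical (Crandall and Lions, 1984), and its random walk representation appears in Soga (2015). For the comparison with Theorem 5.4 we need a condition on the tests that is independent of the horizon.

**Theorem 6.1 (Consistency with two test policies).** *Let $V$ satisfy Assumption 2.1, and let $\eta\ge5$. Suppose $\lambda_k=\rho_k(m)dm\otimes\frac12(\delta_{-\eta}+\delta_\eta)$ with $\rho_k>0$. Then the minimal loss is zero, and the minimizer is unique up to null sets. For $\Delta\le\Delta_0(\eta)$, it satisfies*
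$$
|\psi_k|\le5,\qquad|\varphi_k-\varphi^*(t_k,\cdot)|\le C\eta\,T^{3/2}\Delta^{1/2}.
$$
*Moreover, $\psi\to p^*$ in $L^2_{\rm loc}$ as $\Delta\to0$.*

**Proof.** Write $h^\pm=h(\cdot\pm\eta\Delta)$. The two equations $R_k(\cdot,\pm\eta)=0$ are equivalent to
$$
\psi_k=\frac{\varphi_{k+1}^+-\varphi_{k+1}^-}{2\eta\Delta},\qquad\varphi_k=\frac{\varphi_{k+1}^++\varphi_{k+1}^-}2+\Delta\big(V(t_k,\cdot)+\tfrac12\psi_k^2\big).\tag{6.1}
$$
Backward induction gives existence and uniqueness. We also have $\psi_{K-1}=0$ and
$$
\psi_{k-1}=\frac{\psi_k^++\psi_k^-}2+\frac{(\psi_k^+)^2-(\psi_k^-)^2}{4\eta}+\frac{V^+-V^-}{2\eta}.
$$
The right side is nondecreasing in $\psi_k^\pm\in[-\eta,\eta]$.

Let $b(m)=4-\tanh m$, so that $|b''|\le2|b'|$. Substituting $b$ for $\psi_k$ on the right gives at most
$$
b+\Delta\big[bb'(1+O(\Delta))+\mathbf 1_{\{|m|\le1+\eta\Delta\}}\big],
$$
uniformly in $m$. This is at most $b$ for small $\Delta$, because $bb'\le-3\operatorname{sech}^2m$ and $3\operatorname{sech}^21>1.2$. Symmetrically, $-b(-m)$ is a lower barrier. Thus $|\psi_k|\le5$.

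It follows that $\psi_k^2/2=\max_{|w|\le\eta}(w\psi_k-w^2/2)$. So (6.1) is the Bellman equation of a walk with steps $\pm\eta\Delta$, controlled mean step $w\Delta$, and reward rate $V-w^2/2$. For any control, the walk differs from $m+\sum w_j\Delta$ by a martingale of $L^2$ norm at most $\eta\sqrt{T\Delta}$. Since $V$ is Lipschitz, pathwise comparison with (2.1) gives the upper bound on $\varphi_k-\varphi^*$. Taking $w_j$ to be the step averages of an optimal velocity gives the lower bound.

Finally, (6.1) and uniform convergence imply that $\psi\to p^*$ and $\psi^2/2\to-\varphi^*_t-V=(p^*)^2/2$ in distributions. As $\psi$ is bounded, it converges strongly in $L^2_{\rm loc}$. ∎

### 6.2 A Time-Homogeneous Model

Inconsistency does not require a time-dependent reward.

**Proposition 6.2.** *Let $V=V(m)$ be even and satisfy Assumption 2.1, with $V(0)<\max V$. For fixed $\nu,U,\Lambda,\kappa$, any $\kappa$-minimizers satisfy*
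$$
\liminf_{T\to\infty}\liminf_{\Delta\to0}\frac1T\int_0^T\!\!\int_{-1}^1\min\{1,|\psi-p^*|\}\,dm\,dt>0 .
$$

**Proof.** Let $|m|\le1$ and $\tau=T-t\ge1$. Along an optimal path, the energy $E=\dot x^2/2+V(x)$ is constant, and $\tau E\ge\varphi^*(t,m)\ge\tau\max V-C$. Hence there are $\varepsilon\in(0,1)$ and $\tau_0$ such that $|p^*|\ge\varepsilon$ for $|m|\le\varepsilon$ and $\tau\ge\tau_0$. The function $p^*(t,\cdot)$ is odd, and $p^*+2m$ is nondecreasing. Therefore, for these $\tau$, we have $p^*\ge\varepsilon$ on $(0,\varepsilon/2)$ and $p^*\le-\varepsilon$ on $(-\varepsilon/2,0)$.

The bound (5.5) uses only Assumption 2.1. If the assertion failed, Lemma 5.1 with $\ell=1$ would thus give a solution of $\mathcal Lf=0$ equal to $\mathbf 1_{\{m>0\}}$ on $\{|m|<\varepsilon/2,\ |v|<\varepsilon\}$. But on that set $\mathcal Lf=v\,\delta_0(m)\ne0$. ∎

### 6.3 Test Trajectories that Follow the Target

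The designs above cover all population means. One may instead let the training trajectories follow the target policy, without restarts. Then even zero loss certifies nothing, for the more familiar reason of insufficient exploration.

Let $T=1$, $V=0$ and $m_0\sim\mathcal N(0,1)$. Take $u_k=\psi_k(m_k)+\xi_k$ and $m_{k+1}=m_k+u_k\Delta$, where the $\xi_k$ are independent and uniform on $[-\delta,\delta]$. Put $P=1+\delta$. Choose a smooth $G$ that equals $P|m|$ for $|m|\ge1$ and is affine on no subinterval of $(-1,1)$. The value $G(0)$ may be arbitrarily large.

**Proposition 6.3.** *For every $\Delta$, the minimal loss is zero. Every minimizer satisfies, almost surely,*
$$
\varphi^*(0,m_0)-\varphi_0(m_0)\ge G(0)-\tfrac12(|m_0|+P)^2-\tfrac12\delta^2 .
$$

**Proof.** For $k<K$, take $\varphi_k=P|m|+P^2(1-t_k)/2$ and $\psi_k=P\operatorname{sgn}m$. Then $|m_k|$ increases at speed at least 1, so $|m_K|\ge1$ and every TD error vanishes.

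For any candidate with zero loss, the last step forces $G$ to be affine on the interval of possible values of $m_K$ given $m_{K-1}$. Hence $|m_K|\ge1$. Summing (2.3) gives
$$
\varphi_0(m_0)=P|m_K|+\tfrac12\sum_k\Delta(\xi_k^2-u_k^2)\le P|m_K|-\tfrac12(m_K-m_0)^2+\tfrac12\delta^2\le P|m_0|+\tfrac12(P^2+\delta^2).
$$
On the other hand, $\varphi^*(0,m_0)\ge G(0)-m_0^2/2$. ∎

## 7 Conclusion

For the models considered here, the weak martingale characterization is stable at loss level $o(\Delta)$ and not at level $O(\Delta)$. When the value function has persistent kinks, exact global minimization of the averaged loss can prefer arbitrarily poor policies. A continuum of test policies does not prevent this, while two well-chosen ones do.

Our results concern minimizers of the squared TD loss. They do not describe gradient descent iterates or algorithms based on martingale orthogonality, and they give no rate of divergence in $T$. Two cases remain open: target-centred tests of small radius with restarts, and a consistent choice of test policies when the value function depends on the whole distribution.
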